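\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,cite,empheq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{construction}{System}

\begin{document}

\title{Heterogeneous $(n,n-1,n-1)$ Exact Repair: Layered Codes Are Optimal Among Linear Codes and Nearly Optimal Among All Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $(n,n-1,n-1)$ exact-repair model in which node $j$ has its own storage budget $\alpha_j$ and its own budget $\gamma_j$ for the total amount downloaded when it is repaired. No relation among the budgets is assumed. For every $n\ge2$, we determine the rate region of linear codes: each linear code can be replaced by a layered code with the same file size that stores and downloads no more symbols at any node. For arbitrary, possibly nonlinear, codes we prove that space sharing among layered codes attains the same file size within the same storage budgets, provided that the repair budgets are increased by amounts whose sum is at most one quarter of the redundancy. At code rate $R$, this increase is at most a fraction $(1-R)^2/(4R)$ of the total repair budget, independently of $n$. The proof reveals the file in an optimized order and uses conditional copies to read a fractional layered code off the resulting filtration. It also shows that the file size never exceeds $\sum_j\alpha_j\gamma_j/(\alpha_j+\gamma_j)$. We do not decide whether the increase for nonlinear codes can be removed.
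\end{abstract}

\section{Introduction}
\label{sec:intro}
The entropy constraints of a storage system matter chiefly for what they imply about its rates. In an $(n,k,d)$ exact-repair regenerating code~\cite{DGWWR2010}, any $k$ of $n$ nodes determine the file, and the content of a failed node is reproduced from messages sent by $d$ helpers. Working in Yeung's linear programming (LP) framework~\cite{Yeung1997}, Jing \textit{et al.}~\cite{JGXY2026} found the facets of the Shannon-type cone defined by the repair dependencies of the $(n,n-1,n-1)$ model. They impose neither symmetry nor budgets, so that one cone serves converse problems with different budgets. For $n=5$, this cone already has $39{,}000{,}979$ facets. We ask what the same repair dependencies imply, for general $n$, when every node has its own storage and repair budget.

The case of equal budgets is understood. Tian computed the regions for $n=4,5,6,7$ from Shannon-type inequalities~\cite{Tian2014,Tian2015,Tian2026a}. The layered codes of~\cite{TSAVK2015} were shown to be optimal among linear codes for every $n$ in~\cite{PK2015,EMT2015,Duursma2019}, and Tian~\cite{Tian2026b} removed the linearity assumption by means of conditional copies. For $k<d$, again with equal budgets, Tian~\cite{Tian2026c} determined the linear tradeoff and Mohajer~\cite{Mohajer2026} settled $k=4$ for all codes.

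Unequal downloads and unequal nodes have been studied through cut-set bounds~\cite{SRK2010,EEHP2013}. These bounds are not tight for exact repair, even with four equal nodes~\cite{Tian2014}. The proof in~\cite{Tian2026b} does apply to unequal nodes, but its conclusion involves only the total storage and the total repair traffic. It does not say how these totals can be divided among the nodes, and averaging over node permutations erases exactly this information.

We treat all budgets at once. Let $F$ be the file size, let $\alpha_j$ and $\gamma_j$ be the storage and download budgets of node $j$, and put $A=\sum_j\alpha_j$ and $\Gamma=\sum_j\gamma_j$. For the $(n,n-1,n-1)$ model and every $n\ge2$, we prove the following.
\begin{enumerate}
\item The rate region of linear codes equals that of layered codes. More precisely, every linear code is matched by a single layered code, without space sharing and without any increase in the number of symbols at a node (Theorem~\ref{thm:linear}).
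\item Every code, linear or not, is matched by a combination of \emph{fractional} parity blocks (Theorem~\ref{thm:fractional}).
\item Consequently, every achievable triple $(F,\alpha,\gamma)$ enters the layered region after the download budgets are increased by at most $(A-F)/4$ in total (Theorem~\ref{thm:gap}). An LP with $n^2-1$ auxiliary variables therefore describes the linear region exactly and the unrestricted region up to this error.
\item Every code satisfies $F\le\sum_j\alpha_j\gamma_j/(\alpha_j+\gamma_j)$ (Corollary~\ref{cor:harmonic}). We give a sufficient condition for this bound to be the capacity, and an example in which it is not but the fractional bound is.
\end{enumerate}

Section~\ref{sec:model} defines the model and the two systems of inequalities to be compared. Section~\ref{sec:linear} treats linear codes, Section~\ref{sec:general} treats arbitrary codes, and Section~\ref{sec:bound} derives the computable bounds. Before that, we record two known results.

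Random variables take finitely many values. We write $[n]=\{1,\ldots,n\}$, and $|p|=\sum_jp_j$ for a nonnegative vector $p$. The indicator vector of $\sigma\subseteq[n]$ is $\mathbf 1_\sigma$.

\begin{lemma}[Conditional copy~\cite{ZY1998,DFZ2011}]\label{lem:copy}
For jointly distributed $W,X,Y$, there is a random variable $Y'$ such that $(X,Y')$ has the distribution of $(X,Y)$ and $I(Y';W\mid X)=0$.
\end{lemma}
It suffices to draw $Y'$ from the conditional distribution of $Y$ given $X$, using fresh randomness.

\begin{theorem}[Bound on the totals~{\cite[Sec.~4.3]{Tian2026b}}]\label{thm:tian}
Every $(n,n-1,n-1)$ exact-repair code satisfies
\[
t(t+1)F\le t(t-1)A+\Gamma,\qquad t\in[n-1].
\]
\end{theorem}
Theorem~\ref{thm:tian} is used only for comparison.

\section{Problem reformulation}
\label{sec:model}

A code consists of a file $M$, stored variables $W_i=f_i(M)$ for $i\in[n]$, and messages $S_{ij}=\phi_{ij}(W_i)$ for $i\ne j$. With $W=(W_1,\ldots,W_n)$, we require
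\begin{equation}\label{eq:repair}
H(M\mid W)=0,\qquad H\bigl(W_j\mid(S_{ij})_{i\ne j}\bigr)=0\quad(j\in[n]).
\end{equation}
Any $n-1$ nodes then recover the file, since they repair the remaining node. The code \emph{meets} the profile $(F,\alpha,\gamma)\in\mathbb R_{\ge0}^{2n+1}$ if
\begin{equation}\label{eq:budgets}
H(M)\ge F,\qquad H(W_j)\le\alpha_j,\qquad\sum_{i\ne j}H(S_{ij})\le\gamma_j\quad(j\in[n]).
\end{equation}
Thus $\gamma_j$ limits the total download of node $j$, which the code may divide among the helpers in any way. The \emph{rate region} $\mathscr K$ is the closure of the set of positive multiples of profiles met by codes. The region $\mathscr K_{\rm lin}$ is defined in the same way from linear codes over finite fields, with a uniform file.

A \emph{parity block} on a nonempty set $\sigma\subseteq[n]$ stores one symbol at each node of $\sigma$, subject only to the condition that these symbols sum to zero. It carries $|\sigma|-1$ file symbols, and a lost symbol is repaired by downloading the other $|\sigma|-1$. A \emph{layered code}~\cite{TSAVK2015} is a collection of independent parity blocks, where we allow any multiset of sets $\sigma$. This leads to the following system.

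\begin{construction}\label{sys:layered}
There are weights $c_\sigma\ge0$, for $\emptyset\ne\sigma\subseteq[n]$, such that
\begin{subequations}
\begin{empheq}[left=\empheqlbrace]{align}
&\textstyle\sum_\sigma c_\sigma(|\sigma|-1)\ge F,\\
&\textstyle\sum_{\sigma\ni j}c_\sigma\le\alpha_j,\quad j\in[n],\\
&\textstyle\sum_{\sigma\ni j}c_\sigma(|\sigma|-1)\le\gamma_j,\quad j\in[n].
\end{empheq}
\end{subequations}
\end{construction}

Let $\mathscr L$ be the polyhedral cone of profiles satisfying System~\ref{sys:layered}. Approximating the weights by rationals and clearing denominators shows that $\mathscr L\subseteq\mathscr K_{\rm lin}\subseteq\mathscr K$.

\begin{define}[Fractional block]
A \emph{fractional block} is a vector $p\in[0,1]^n$ with $|p|\ge1$. Its file size is $|p|-1$, its storage vector is $p$, and its download vector is $(|p|-1)p$.
\end{define}
The choice $p=\mathbf 1_\sigma$ gives the parameters of a parity block. Other fractional blocks are a device for the converse and need not correspond to codes.

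\begin{construction}\label{sys:fractional}
There are finitely many fractional blocks $p^s$ and weights $c_s\ge0$ such that
\begin{subequations}\label{eq:fractional}
\begin{empheq}[left=\empheqlbrace]{align}
&\textstyle\sum_sc_s(|p^s|-1)\ge F,\label{eq:fracF}\\
&\textstyle\sum_sc_sp^s_j\le\alpha_j,\quad j\in[n],\label{eq:fracA}\\
&\textstyle\sum_sc_s(|p^s|-1)p^s_j\le\gamma_j,\quad j\in[n].\label{eq:fracG}
\end{empheq}
\end{subequations}
\end{construction}

We call $(c_s,p^s)_s$ a \emph{combination}. The left-hand sides of~\eqref{eq:fractional} are its file size, storage vector, and download vector. Let $\mathscr F$ be the convex cone of profiles satisfying System~\ref{sys:fractional}. By~\eqref{eq:fracF} and~\eqref{eq:fracA},
\begin{equation}\label{eq:mass}
\sum_sc_s\le A-F.
\end{equation}
By Carath\'eodory's theorem, $2n+1$ blocks always suffice. Since the blocks range over a compact set and~\eqref{eq:mass} bounds the weights, $\mathscr F$ is closed. Our objective is to prove
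\[
\mathscr L=\mathscr K_{\rm lin}\subseteq\mathscr K\subseteq\mathscr F
\]
and to bound the distance from $\mathscr F$ to $\mathscr L$.

\section{Polynomial-based reduction of linear codes}
\label{sec:linear}
We attach an evaluation point to each node and consider polynomials whose coefficients are linear relations among the nodes. The degrees in a reduced basis will be the sizes of the parity blocks, and the rank drops at the evaluation points will give their members. Attaching evaluation points to nodes is suggested by the Vandermonde lifts of Tian~\cite{Tian2026c}, who applies them to the messages of one helper under equal budgets.

\subsection{Relations and reduced bases}
Consider a linear code over a field $\mathbb K$ with a file of $F$ symbols. Let $V_i$ be the space of linear functionals of the file that node $i$ can compute, and let $V_{ij}\subseteq V_i$ be the corresponding space for $S_{ij}$. Put
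\[
a_j=\dim V_j,\qquad g_j=\sum_{i\ne j}\dim V_{ij},\qquad\rho=\sum_ja_j-F.
\]
Condition~\eqref{eq:repair} says that $\dim\sum_iV_i=F$ and $V_j\subseteq\sum_{i\ne j}V_{ij}$. Extending the field changes none of these dimensions, so we may fix distinct $z_1,\ldots,z_n\in\mathbb K$.

The \emph{relation space}
\[
\mathcal R=\Bigl\{(v_1,\ldots,v_n)\in\bigoplus_iV_i:\ \sum_iv_i=0\Bigr\}
\]
has dimension $\rho$. Let $\pi_i:\mathcal R\to V_i$ be the $i$th projection. Expressing each vector of a basis of $V_j$ through the messages to node $j$ gives $a_j$ relations. Their span $\mathcal R_j$ satisfies
\begin{equation}\label{eq:Rj}
\pi_j:\mathcal R_j\to V_j\text{ is bijective},\qquad\pi_i(\mathcal R_j)\subseteq V_{ij}\quad(i\ne j).
\end{equation}
For a subspace $E\subseteq\mathcal R$, define the $\mathbb K[z]$-module
\[
\Lambda(E)=\{f\in E[z]:\ \pi_i(f(z_i))=0\text{ for every }i\in[n]\}.
\]
The next lemma is a standard fact about polynomial bases; see Forney~\cite{Forney1975}.

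\begin{lemma}[Reduced basis]\label{lem:reduced}
The module $\Lambda(E)$ has a basis of $\dim E$ polynomials whose degrees sum to $\sum_i\dim\pi_i(E)$, such that the expansion of any $f\in\Lambda(E)$ uses only basis elements of degree at most $\deg f$.
\end{lemma}
\begin{proof}
By interpolation, $\Lambda(E)$ has codimension $D=\sum_i\dim\pi_i(E)$ in $E[z]$ over $\mathbb K$. By the Smith normal form, it is free of rank $\dim E$, and the determinant of any basis has degree $D$. Choose a basis $(f_s)$ with the least sum of degrees. Its leading coefficients are linearly independent, since a dependence would let us lower the degree of a basis element of largest degree among those involved. Hence $\sum_s\deg f_s=D$, and $\deg\sum_sb_sf_s=\max_s(\deg b_s+\deg f_s)$ for all $b_s\in\mathbb K[z]$.
\end{proof}

Fix such a basis $f_1,\ldots,f_\rho$ of $\Lambda(\mathcal R)$, with degrees $w_1\le\cdots\le w_\rho$. The only constant in $\Lambda(\mathcal R)$ is zero, so $w_s\ge1$. By~\eqref{eq:Rj}, each $\pi_i$ is onto, and therefore $\sum_sw_s=\sum_ja_j$. Define
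\[
\sigma_s=\bigl\{j\in[n]:\ f_s(z_j)\in\operatorname{span}\{f_1(z_j),\ldots,f_{s-1}(z_j)\}\bigr\},\qquad s\in[\rho].
\]
Then $\nu_j(s)=|\{s'\le s:j\in\sigma_{s'}\}|$ is the nullity of the matrix with columns $f_1(z_j),\ldots,f_s(z_j)$.

\begin{lemma}[Rank drops]\label{lem:drops}
The sets $\sigma_s$ have the following properties:
\begin{enumerate}
\item $\sum_{s'\le s}|\sigma_{s'}|\le\sum_{s'\le s}w_{s'}$ for every $s$, with equality for $s=\rho$;
\item each node $j$ belongs to exactly $a_j$ of the sets;
\item $\sum_{s:\,j\in\sigma_s}w_s\le a_j+g_j$ for each node $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix with columns $f_1,\ldots,f_s$ has a nonzero $s\times s$ minor, of degree at most $\sum_{s'\le s}w_{s'}$. For each $j$, a constant invertible column operation makes $\nu_j(s)$ columns divisible by $z-z_j$, so the minor is divisible by $(z-z_j)^{\nu_j(s)}$. Counting its roots gives the inequality in (1).

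Fix $j$, and apply Lemma~\ref{lem:reduced} to $\mathcal R_j$. We obtain a basis $e_1,\ldots,e_{a_j}$ of $\Lambda(\mathcal R_j)$ with degrees $d_1\le\cdots\le d_{a_j}$, and~\eqref{eq:Rj} gives $\sum_td_t\le a_j+g_j$. Since $\pi_j$ is injective on $\mathcal R_j$, we have $e_t(z_j)=0$. Write $e_t=\sum_sb_{ts}f_s$ and put $\mathbf b_t=(b_{ts}(z_j))_s\in\mathbb K^\rho$. The vector $\mathbf b_t$ is a linear dependence among the $f_s(z_j)$, supported on $\{s:w_s\le d_t\}$.

The vectors $\mathbf b_t$ are linearly independent. Indeed, if $\sum_t\kappa_t\mathbf b_t=0$ with $\kappa_t\in\mathbb K$, then $\sum_t\kappa_te_t=(z-z_j)f$ for some $f\in\Lambda(\mathcal R)$. The coefficients of $f$ lie in $\mathcal R_j$, so $f\in\Lambda(\mathcal R_j)$. Expanding $f$ in the basis $(e_t)$ shows that $z-z_j$ divides each constant $\kappa_t$, and hence $\kappa_t=0$.

It follows that, for every $t\le a_j$, node $j$ belongs to at least $t$ sets $\sigma_s$ with $w_s\le d_t$. In particular, $\nu_j(\rho)\ge a_j$. Since $\sum_j\nu_j(\rho)\le\sum_sw_s=\sum_ja_j$, equality holds throughout, which proves (2) and the equality in (1). Finally, the $t$th set containing $j$ has $w_s\le d_t$. Summing over $t$ proves (3).
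\end{proof}

\subsection{Equivalence with System~\ref{sys:layered}}
If $|\sigma_s|=w_s$ for all $s$, then Lemma~\ref{lem:drops} already describes the desired layered code. The following example shows that a correction can be necessary.

\begin{example}[Cyclic replication]
Let three nodes store the same symbol, each being repaired by the next one. Then $\rho=2$ and $(w_1,w_2)=(1,2)$. The polynomial $f_1$ has coordinates $b_i(z-z_i)$ with all $b_i\ne0$, so it vanishes at no $z_j$. Thus $\sigma_1=\emptyset$ and $\sigma_2=\{1,2,3\}$. Moving node $1$ to the first set gives the blocks $\{1\}$ and $\{2,3\}$, which store one file symbol within the original budgets.
\end{example}

\begin{theorem}[Linear codes]\label{thm:linear}
Suppose that a linear $(n,n-1,n-1)$ exact-repair code has a file of $F$ symbols, storage dimensions $a_j$, and total download dimensions $g_j$. Then, over every field, there is a layered code with a file of $F$ symbols in which node $j$ stores $a_j$ symbols and downloads at most $g_j$ symbols. In particular, $\mathscr K_{\rm lin}=\mathscr L$.
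\end{theorem}
\begin{proof}
Start with the sets of Lemma~\ref{lem:drops}. Suppose that $s$ is the first index with $|\sigma_s|\ne w_s$. By (1), $|\sigma_s|<w_s$, and there is a first index $s'>s$ with $|\sigma_{s'}|>w_{s'}$. Since
\[
|\sigma_{s'}|>w_{s'}\ge w_s>|\sigma_s|,
\]
some node lies in $\sigma_{s'}\setminus\sigma_s$. Move it from $\sigma_{s'}$ to $\sigma_s$. The inequalities in (1) were strict at $s,\ldots,s'-1$, so (1) is preserved. Property (2) is unchanged, and (3) is preserved because $w_s\le w_{s'}$. The move decreases $\sum_s\bigl||\sigma_s|-w_s\bigr|$ by two. After finitely many moves, $|\sigma_s|=w_s$ for every $s$.

Place one parity block on each $\sigma_s$. The file has $\sum_s(w_s-1)=\sum_ja_j-\rho=F$ symbols. By (2), node $j$ stores $a_j$ symbols. By (2) and (3), it downloads $\sum_{s:\,j\in\sigma_s}(w_s-1)\le g_j$ symbols.
\end{proof}

Thus, for linear codes under the budgets~\eqref{eq:budgets}, neither a large field nor computation at the helpers gives any advantage.

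\section{Construction of Fractional Blocks}
\label{sec:general}
A nonlinear code has no relation space. We instead reveal the file step by step, each step being computed at a single node, and record what the step tells us about the \emph{other} nodes. These records will be the fractional blocks. The order of the steps is chosen by maximizing a score at a decreasing sequence of thresholds, in analogy with the Harder--Narasimhan filtration~\cite{HN1975}. Conditional copies were applied to exact repair by Tian~\cite{Tian2026b}, who copies the contents of later nodes. Here the copied variable is a stage of the filtration itself.

Throughout this section, fix an arbitrary code and put
\[
F=H(W),\qquad a_j=H(W_j),\qquad g_j=\sum_{i\ne j}H(S_{ij}),\qquad S_{jj}=W_j.
\]
With the last convention, $S_{ij}$ is a function of $W_i$ for all $i,j\in[n]$.

\subsection{Disclosures}

\begin{define}[State and disclosure]\label{def:disclosure}
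A \emph{state} is a random variable $Z$ jointly distributed with $W$. A \emph{disclosure from $Z$} is a finite, possibly empty, sequence $B=(Y_1,\ldots,Y_\ell)$ of further random variables, with \emph{owners} $i_1,\ldots,i_\ell\in[n]$, such that
\[
I(Y_t;W\mid W_{i_t},P_t)=0,\qquad\text{where }P_t=(Z,Y_1,\ldots,Y_{t-1}).
\]
It is \emph{complete} if $H(W\mid Z,B)=0$. For $j\in[n]$, define
\begin{align*}
h(B)&=\sum_tI(W_{i_t};Y_t\mid P_t),&
q_j(B)&=\sum_tI(S_{i_tj};Y_t\mid P_t),\\
r(B)&=\sum_t\sum_{i\ne i_t}I(W_i;Y_t\mid P_t),&
u_j(B)&=\sum_t\sum_{i\ne i_t}I(S_{ij};Y_t\mid P_t).
\end{align*}
\end{define}
A disclosure $B$ from $Z$ followed by a disclosure from $(Z,B)$ is again a disclosure from $Z$, and all four quantities add.

\begin{example}[A parity block]\label{ex:parity}
For a binary parity block on $\sigma$ with $|\sigma|\ge2$, reveal the stored bits one at a time. Only the next-to-last step tells us anything new about another node, and it determines the last bit. Hence $h=|\sigma|-1$, $r=1$, $u=\mathbf 1_\sigma$, and $q=(|\sigma|-1)\mathbf 1_\sigma$. These are the file size, redundancy, storage vector, and download vector of the block.
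\end{example}

\begin{lemma}[Accounting]\label{lem:accounting}
Every disclosure $B$ from $Z$ satisfies $h=I(W;B\mid Z)$, $0\le q_j\le h$, $0\le u_j\le r$, and
\begin{equation}\label{eq:accounting}
h+r=\sum_iI(W_i;B\mid Z),\qquad q_j+u_j=\sum_iI(S_{ij};B\mid Z).
\end{equation}
If $B$ is complete, then also
\begin{equation}\label{eq:complete}
q_j\le\sum_{i\ne j}H(S_{ij}\mid Z),\qquad u_j\ge H(W_j\mid Z).
\end{equation}
\end{lemma}
\begin{proof}
The conditional independence in Definition~\ref{def:disclosure} gives $I(W_{i_t};Y_t\mid P_t)=I(W;Y_t\mid P_t)$. The formula for $h$ and~\eqref{eq:accounting} now follow from the chain rule. The bounds $q_j\le h$ and $u_j\le r$ follow from data processing.

Let $T_j=(S_{ij})_{i\ne j}$. Every $S_{ij}$ is a function of $T_j$; for $i=j$ this is exact repair. Therefore
\[
q_j\le\sum_tI(T_j;Y_t\mid P_t)=I(T_j;B\mid Z)\le\sum_{i\ne j}H(S_{ij}\mid Z).
\]
If $B$ is complete, \eqref{eq:accounting} reads $q_j+u_j=H(W_j\mid Z)+\sum_{i\ne j}H(S_{ij}\mid Z)$, and the bound on $u_j$ follows.
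\end{proof}

\subsection{Stable states}
In Example~\ref{ex:parity}, $q/h=u/r$. For a general code, we will arrange that $u/r$ is, up to a small error, no larger than $q/h$ in one prescribed direction. Fix $\lambda\in\mathbb R_{\ge0}^n$. The \emph{score} of a disclosure at threshold $x\ge0$ is
\[
\varphi_x(B)=\lambda\cdot q(B)-x\,h(B).
\]

\begin{define}[Stable state]
A state $Z$ is \emph{$(x,\varepsilon)$-stable} if $\varphi_x(B)\le\varepsilon$ for every disclosure $B$ from $Z$.
\end{define}

\begin{lemma}[Stability]\label{lem:stable}
Let $x\ge0$ and $\varepsilon>0$.
\begin{enumerate}
\item Every state is $(|\lambda|,\varepsilon)$-stable.
\item From every state $Z$ there is a disclosure $B$ such that $\varphi_x(B)\ge0$ and $(Z,B)$ is $(x,\varepsilon)$-stable.
\item If $Z$ is $(x,\varepsilon)$-stable, then every disclosure $B$ from $Z$ satisfies
\begin{equation}\label{eq:stable}
\lambda\cdot\bigl(q(B)+u(B)\bigr)\le x\bigl(h(B)+r(B)\bigr)+n\varepsilon.
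\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (1) follows from $q_j\le h$.

For (2), the supremum $\Phi$ of $\varphi_x$ over all disclosures from $Z$ lies in $[0,|\lambda|F]$. Choose $B$ with $\varphi_x(B)\ge\max\{0,\Phi-\varepsilon\}$, taking the empty disclosure if $\Phi\le\varepsilon$. For any disclosure $B'$ from $(Z,B)$, concatenation gives $\varphi_x(B)+\varphi_x(B')\le\Phi$, so $\varphi_x(B')\le\varepsilon$.

For (3), fix $i\in[n]$ and apply Lemma~\ref{lem:copy} with $X=(W_i,Z)$ and $Y=B$. The copy $Y'$ is a one-step disclosure from $Z$ with owner $i$. Each $S_{ij}$ is a function of $W_i$, and $(W_i,Z,Y')$ has the distribution of $(W_i,Z,B)$. Stability therefore gives
\[
\sum_j\lambda_jI(S_{ij};B\mid Z)-x\,I(W_i;B\mid Z)=\varphi_x(Y')\le\varepsilon.
\]
Sum over $i$ and use~\eqref{eq:accounting}.
\end{proof}

\subsection{Validity of System~\ref{sys:fractional}}
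For a sequence $y_1,\ldots,y_m$, write $y_{\ge s}=\sum_{s'\ge s}y_{s'}$, with $y_{\ge m+1}=0$. If the sequence is nonnegative and $0\le c\le y_{\ge1}$, its \emph{truncation to $c$} is
\[
y'_s=\min\{c,y_{\ge s}\}-\min\{c,y_{\ge s+1}\}.
\]
It satisfies $0\le y'_s\le y_s$ and $y'_{\ge s}=\min\{c,y_{\ge s}\}$.

\begin{proposition}[One direction]\label{prop:direction}
For every $\lambda\in\mathbb R_{\ge0}^n$ and $\delta>0$, there is a combination with file size $F$, storage vector at most $a$, and download vector $b$ satisfying $\lambda\cdot b\le\lambda\cdot g+\delta$.
\end{proposition}
\begin{proof}
Let $m$ be a positive integer. Put $\varepsilon=m^{-2}$, $\eta=|\lambda|/m$, and $x_s=(m-s)\eta$ for $0\le s\le m$.

\emph{The filtration.} Let $Z_0$ be constant; it is $(x_0,\varepsilon)$-stable by Lemma~\ref{lem:stable}(1). For $s=1,\ldots,m-1$, use Lemma~\ref{lem:stable}(2) to choose a disclosure $B_s$ from $Z_{s-1}$ such that $\varphi_{x_s}(B_s)\ge0$ and $Z_s=(Z_{s-1},B_s)$ is $(x_s,\varepsilon)$-stable. Let $B_m=(W_1,\ldots,W_n)$, with owners $1,\ldots,n$. Since $x_m=0$, we also have $\varphi_{x_m}(B_m)\ge0$.

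Write $h_s,r_s,q^s,u^s$ for the quantities of $B_s$. For each $s\in[m]$,
\begin{equation}\label{eq:gain}
\lambda\cdot q^s\ge x_sh_s.
\end{equation}
Apply~\eqref{eq:stable} at $Z_{s-1}$ with threshold $x_{s-1}=x_s+\eta$, and subtract~\eqref{eq:gain}. This gives
\begin{equation}\label{eq:slope}
\lambda\cdot u^s\le x_sr_s+e_s,\qquad e_s=\eta(h_s+r_s)+n\varepsilon.
\end{equation}
The concatenation $(B_s,\ldots,B_m)$ is a complete disclosure from $Z_{s-1}$. Lemma~\ref{lem:accounting} yields
\begin{equation}\label{eq:tails}
h_{\ge s}=H(W\mid Z_{s-1}),\qquad h_{\ge s}+r_{\ge s}=\sum_jH(W_j\mid Z_{s-1}),\qquad\sum_{s'\ge s}u^{s'}_j\ge H(W_j\mid Z_{s-1}).
\end{equation}
For $s=1$, it also gives $\sum_sq^s_j\le g_j$. Hence
\begin{equation}\label{eq:totals}
\sum_sx_sh_s\le\lambda\cdot g,\qquad\sum_se_s=\frac{|\lambda|\,|a|+n}{m}.
\end{equation}

\emph{Two truncations.} By~\eqref{eq:tails}, $\sum_su_j^s\ge a_j$. For each $j$, let $(v^s_j)_s$ be the truncation of $(u^s_j)_s$ to $a_j$. Since $H(W_j\mid Z_{s-1})\le a_j$, we still have $\sum_{s'\ge s}v^{s'}_j\ge H(W_j\mid Z_{s-1})$. Put
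\[
y_s=\max\{|v^s|-r_s,\,0\}.
\]
Then~\eqref{eq:tails} gives $y_{\ge s}\ge h_{\ge s}$ for all $s$, and in particular $y_{\ge1}\ge F$. Let $(y'_s)$ be the truncation of $(y_s)$ to $F$. It satisfies $y'_{\ge s}\ge h_{\ge s}$, with equality at $s=1$. Summation by parts and~\eqref{eq:totals} give
\begin{equation}\label{eq:abel}
\sum_sx_sy'_s=x_1F-\eta\sum_{s=2}^my'_{\ge s}\le x_1F-\eta\sum_{s=2}^mh_{\ge s}=\sum_sx_sh_s\le\lambda\cdot g.
\end{equation}

\emph{The blocks.} Keep only the indices $s$ with $y'_s>0$. For these, $|v^s|>r_s$ and $0\le v^s_j\le u^s_j\le r_s$, so $r_s>0$ and $y'_s\le y_s\le(n-1)r_s$. Define
\[
p^s=\frac{v^s}{r_s},\qquad c_s=\frac{y'_s}{y_s}\,r_s\le r_s.
\]
Each $p^s$ is a fractional block, and $c_s(|p^s|-1)=y'_s$. The combination therefore has file size $F$. Its storage at node $j$ is $\sum_sc_sp^s_j\le\sum_sv^s_j\le a_j$. Its download vector is $b=\sum_sy'_sp^s$, and~\eqref{eq:slope}, \eqref{eq:totals}, and~\eqref{eq:abel} imply
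\[
\lambda\cdot b\le\sum_sy'_s\Bigl(x_s+\frac{e_s}{r_s}\Bigr)\le\lambda\cdot g+(n-1)\frac{|\lambda|\,|a|+n}{m}.
\]
The last term is at most $\delta$ when $m$ is large.
\end{proof}

\begin{theorem}[Arbitrary codes]\label{thm:fractional}
Every profile met by an $(n,n-1,n-1)$ exact-repair code satisfies System~\ref{sys:fractional}. Hence $\mathscr K\subseteq\mathscr F$.
\end{theorem}
\begin{proof}
Let $\mathscr G$ be the set of download vectors of combinations with file size $F$ and storage vector at most $a$. This set is convex, and it is nonempty by Proposition~\ref{prop:direction}. It is compact by~\eqref{eq:mass} and Carath\'eodory's theorem. If $\mathscr G$ were disjoint from the closed convex set $g-\mathbb R_{\ge0}^n$, strict separation would give $\lambda\in\mathbb R_{\ge0}^n$ and $\delta>0$ with $\lambda\cdot b>\lambda\cdot g+\delta$ for all $b\in\mathscr G$. This contradicts Proposition~\ref{prop:direction}. Thus $(F,a,g)\in\mathscr F$. Since $H(M)=H(W)$, every profile met by the code lies in $\mathscr F$. Finally, $\mathscr F$ is a closed cone.
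\end{proof}

Only~\eqref{eq:repair} was used. Since a node that does not help can be regarded as sending a constant, Theorem~\ref{thm:fractional} is also an outer bound for codes with smaller $k$ or with restricted helper sets. We make no tightness claim for those models.

\section{A Computable Bound from Individual Budgets}
\label{sec:bound}
For fixed $w=|p|$, the storage and download vectors of a fractional block are linear in $p$. Write $w=t+\delta$ with $t$ an integer and $0\le\delta<1$. Each vertex of the polytope
\begin{equation}\label{eq:slice}
\{p\in[0,1]^n:\ |p|=w\}
\end{equation}
has $t$ coordinates equal to one and, if $\delta>0$, one coordinate equal to $\delta$; its other coordinates are zero. In particular, a fractional block with integer $|p|$ has the parameters of a convex combination of parity blocks. The next theorem rounds the remaining blocks.

\begin{theorem}[Near-optimality of layered codes]\label{thm:gap}
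For every $n\ge2$ and every $(F,\alpha,\gamma)\in\mathscr K$, there is a vector $\xi$ such that
\[
(F,\alpha,\gamma+\xi)\in\mathscr L,\qquad0\le\xi_j\le\alpha_j,\qquad\sum_j\xi_j\le\frac{A-F}{4}.
\]
\end{theorem}
\begin{proof}
Take a combination satisfying System~\ref{sys:fractional}, by Theorem~\ref{thm:fractional}. We may assume that each block is a vertex of~\eqref{eq:slice}. A block that is not a parity block then has the form $p=\mathbf 1_\sigma+\delta\mathbf 1_{\{l\}}$, where $|\sigma|=t\ge1$, $l\notin\sigma$, and $0<\delta<1$. Replace each unit of its weight by the parity block on $\sigma$ with weight $1-\delta$ and the parity block on $\sigma\cup\{l\}$ with weight $\delta$.

The file size remains $t-1+\delta$, and the storage vector remains $p$. A node of $\sigma$ downloads $(1-\delta)(t-1)+\delta t=t-1+\delta$, as before. Node $l$ downloads $\delta t$ instead of $\delta(t-1+\delta)$, an increase of $\delta(1-\delta)$. This is at most $p_l$ and at most $1/4$. Let $\xi$ be the weighted sum of these increases. The two bounds follow from~\eqref{eq:fracA} and~\eqref{eq:mass}.
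\end{proof}

\begin{corollary}[Harmonic bound]\label{cor:harmonic}
Every $(F,\alpha,\gamma)\in\mathscr K$ satisfies
\begin{equation}\label{eq:harmonic}
F\le\sum_{j=1}^n\frac{\alpha_j\gamma_j}{\alpha_j+\gamma_j}\le\frac{A\Gamma}{A+\Gamma},
\end{equation}
where $0/0=0$. Suppose that $\gamma_j=t_j\alpha_j>0$ with integers $t_j$, and that $(t_j+1)\alpha_j\le\sum_{i:\,t_i=t_j}\alpha_i$ for every $j$. Then the middle expression in~\eqref{eq:harmonic} is the largest achievable file size.
\end{corollary}
\begin{proof}
The function $\psi(a,b)=ab/(a+b)$ on $\mathbb R_{\ge0}^2$ is nondecreasing, concave, and homogeneous of degree one, and hence superadditive. A fractional block satisfies
\[
\sum_j\psi\bigl(p_j,(|p|-1)p_j\bigr)=\sum_jp_j\frac{|p|-1}{|p|}=|p|-1.
\]
Sum this identity over the combination given by Theorem~\ref{thm:fractional}. Superadditivity and monotonicity give the first inequality, and superadditivity gives the second.

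Under the stated condition, fix a value $t$ taken by the $t_j$ and put $c=\sum_{i:\,t_i=t}\alpha_i/(t+1)$. Let $p_j=\alpha_j/c$ if $t_j=t$, and $p_j=0$ otherwise. This is a fractional block with $|p|=t+1$, so it is realized by parity blocks. With weight $c$, it uses exactly the budgets of the nodes with $t_j=t$ and has file size $ct=\sum_{j:\,t_j=t}\psi(\alpha_j,\gamma_j)$. Sum over $t$.
\end{proof}

In terms of the redundancy, the first inequality reads $A-F\ge\sum_j\alpha_j^2/(\alpha_j+\gamma_j)$, which has the form of the Caro--Wei bound for independent sets~\cite{Caro1979,Wei1981}. It can be much stronger than a bound on the totals. Let all $\alpha_j=1$, and let $\gamma_j=1$ except at one node whose download budget is very large. Theorem~\ref{thm:tian} then allows $F=n-1$, whereas~\eqref{eq:harmonic} gives $F<(n+1)/2$.

For $F>0$, let $R=F/A$ be the code rate. By~\eqref{eq:harmonic}, $\Gamma\ge AF/(A-F)$. The increase in Theorem~\ref{thm:gap} therefore satisfies
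\begin{equation}\label{eq:relative}
\frac{\sum_j\xi_j}{\Gamma}\le\frac{(1-R)^2}{4R}.
\end{equation}
Table~\ref{tab:gap} evaluates this bound, which depends neither on $n$ nor on how the budgets are distributed.

\begin{table}[ht]
\centering
\caption{Upper bound~\eqref{eq:relative} on the relative increase of the total repair budget.}
\label{tab:gap}
\begin{tabular}{lcccc}
\toprule
Code rate $R$ & $2/3$ & $3/4$ & $4/5$ & $9/10$\\
\midrule
Increase at most & $4.17\%$ & $2.09\%$ & $1.25\%$ & $0.28\%$\\
\bottomrule
\end{tabular}
\end{table}

System~\ref{sys:fractional} contains more than Corollary~\ref{cor:harmonic}, because it retains the constraints $p_j\le1$. These matter when a large node has to take part in blocks of different sizes.

\begin{example}[A node in blocks of two sizes]\label{ex:hub}
Let $n=10$ and
\[
\alpha=(1,1,2,1,1,1,1,1,1,1),\qquad\gamma=(1,1,7,2,2,5,5,5,5,5).
\]
The parity blocks on $\{1,2\}$, $\{3,4,5\}$, and $\{3,6,7,8,9,10\}$ give $F=8$. The best bound from Theorem~\ref{thm:tian} is $17/2$, and Corollary~\ref{cor:harmonic} gives $145/18$. We show that no code exceeds $8$. Put
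\[
(\mu_j,\lambda_j)=\begin{cases}
(3/4,\ 1/4),&j=1,2,\\
(2/5,\ 0),&j=3,\\
(3/5,\ 3/20),&j=4,5,\\
(6/25,\ 3/125),&j=6,\ldots,10.
\end{cases}
\]
For $j\ne3$, we have $(\mu_j+\lambda_j)^2\le4\lambda_j$ and $\mu_j^2\le\frac{12}{5}\lambda_j$. We claim that
\begin{equation}\label{eq:certificate}
\mu\cdot p-(|p|-1)\,\lambda\cdot p\le1\qquad\text{for all }p\in[0,1]^{10}.
\end{equation}
The left-hand side is affine in $p_3$, so it suffices to take $p_3\in\{0,1\}$. Let $y=\sum_{j\ne3}\sqrt{\lambda_j}\,p_j$. By the Cauchy--Schwarz inequality, $(\lambda\cdot p)\sum_{j\ne3}p_j\ge y^2$. For $p_3=0$, the left-hand side is at most $2y-y^2\le1$. For $p_3=1$, it is at most $\frac25+2\sqrt{3/5}\,y-y^2\le1$.

Inequality~\eqref{eq:certificate} is equivalent to $|p|-1\le\sum_j(1-\mu_j)p_j+(|p|-1)\,\lambda\cdot p$. Theorem~\ref{thm:fractional} now gives $F\le\sum_j(1-\mu_j)\alpha_j+\lambda\cdot\gamma=6.3+1.7=8$.
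\end{example}

Finally, the exponentially many weights in System~\ref{sys:layered} can be grouped by block size.

\begin{construction}\label{sys:compact}
There are numbers $c_w$ and $x_{jw}$, for $2\le w\le n$ and $j\in[n]$, such that
\begin{subequations}
\begin{empheq}[left=\empheqlbrace]{align}
&\textstyle0\le x_{jw}\le c_w,\qquad\sum_jx_{jw}=w\,c_w,\\
&\textstyle\sum_w(w-1)c_w\ge F,\qquad\sum_wx_{jw}\le\alpha_j,\qquad\sum_w(w-1)x_{jw}\le\gamma_j.
\end{empheq}
\end{subequations}
\end{construction}

\begin{proposition}[Equivalence of Systems~\ref{sys:layered} and~\ref{sys:compact}]
A profile belongs to $\mathscr L$ if and only if it satisfies System~\ref{sys:compact}.
\end{proposition}
\begin{proof}
Given the weights $c_\sigma$, discard the singletons, which carry no file symbols. Let $c_w$ be the total weight of the blocks of size $w$, and let $x_{jw}$ be the weight of those containing $j$. Conversely, if $c_w>0$, then $(x_{jw}/c_w)_j$ lies in~\eqref{eq:slice} with integer $w$. It is a convex combination of indicator vectors of $w$-element sets, and multiplying the coefficients by $c_w$ gives the weights $c_\sigma$.
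\end{proof}

System~\ref{sys:compact} has $n^2-1$ auxiliary variables, $2n^2+1$ inequalities, and $n-1$ equalities. For $n=5$, these numbers are $24$, $51$, and $4$. Unlike the system of~\cite{JGXY2026}, it describes only the file size and the budgets, and not the other joint entropies.

\section{Conclusion}
\label{sec:con}
For $(n,n-1,n-1)$ exact repair with arbitrary storage and total-download budgets at the individual nodes, layered codes attain the entire rate region of linear codes. Every code, including every nonlinear one, is matched by fractional parity blocks. Rounding these blocks costs at most one quarter of the redundancy in total repair traffic, and it costs nothing when their sizes are integers.

We have not proved that $\mathscr K=\mathscr L$. The fractional outer bound alone cannot do so: for $n\ge3$, a block with $|p|=5/2$ has $(F,A,\Gamma)=(3/2,5/2,15/4)$ and violates Theorem~\ref{thm:tian} at $t=2$. For linear codes, integer block sizes come from polynomial degrees. Finding a substitute for these degrees within the filtration of Section~\ref{sec:general} is left open.

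\end{document}
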